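# On learning from one Markov trajectory: Extraction of independent samples and minimax rates for every chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how long a known Markov chain must run before its trajectory yields $N$ independent samples from a target distribution. The answer is the largest expected hitting time of a set whose target mass is of order $1/N$. This holds for every irreducible chain on a finite state space and for every target. The cost can be polynomially smaller than both $N$ mixing times and the cover time. We use the result to find, for each chain and up to logarithmic factors in the trajectory length, the minimax rates of mean estimation and of proper agnostic learning. Reweighted empirical averages attain these rates. Two examples illustrate the bounds.

## 1 Introduction

Data are often collected along a Markov chain, for instance by a sampler, a network crawler or an agent following a fixed policy. Most guarantees in learning theory, however, require independent examples.

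**Thinning** is the usual bridge between the two settings. One keeps a single state per mixing time $t_{\rm mix}$, so that $N$ nearly independent examples cost about $Nt_{\rm mix}$ steps. There are chains on which this loss is unavoidable. That leaves open what independent examples cost on a *given* chain, and how well one can learn from a trajectory of a given length.

**This work.** We answer both questions in terms of the hitting profile
$$H(p)=\max\{\mathbb E_x\tau_A:\ x\text{ a state},\ \mu(A)\ge p\},$$
where $\mu$ is the target and $\tau_A$ is the hitting time of $A$. An independent sample of size $N$ is likely to meet any fixed set of mass $2/N$, so a trajectory of length of order $H(2/N)$ is necessary. Our main result says that this is essentially the only obstruction.

***There are two difficulties.***

**(1)** After $H(1/N)$ steps, the chain may have mixed far fewer than $N$ times and may have seen a vanishing fraction of the states. Many of the independent samples must then come from a single strongly correlated stretch of the path.

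**(2)** A hitting time controls only the first visit to a set, whereas we need the correct law at individual states. We assume neither reversibility nor a spectral gap.

**Contributions.** Let $n$ be the number of states.

**(1) *Extraction.*** A polynomial-time algorithm extracts $N$ samples, within total variation $\delta$ of independent ones, from $O(H(\delta/4N)\ln(n/\delta))$ steps. Every algorithm needs $H(2/N)/2$ steps (Theorem 1).

**(2) *Mean estimation.*** For square-integrable functions, the minimax squared error is governed by the largest mass that the trajectory is likely to miss (Theorem 2).

**(3) *Learning.*** For bounded functions and for proper agnostic learning of VC classes, the minimax rates are given by a greedy partition into hard-to-hit sets (Theorem 3).

For example, on the three-dimensional torus, $N\le n$ samples cost $\tilde\Theta(n^{2/3}N^{1/3})$ steps, while thinning uses $n^{2/3}N$.

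**Related work.** Learning from Markov examples goes back to Aldous and Vazirani (1995) and Gamarnik (2003). General upper bounds use blocking (Yu, 1994) or spectral concentration (Paulin, 2015), and divide the sample size by a mixing or relaxation time. Nagaraj et al. (2020) and Even (2023) construct chains on which such a factor is needed. Peng (2026) replaces the mixing time by a single-state hitting time for tabular Q-learning, where every state is visited.

Chen, Valiant and Valiant (2020) study worst-case values observed through a known sampling process, which is also our model. They approximate the best linear estimator of a mean by semidefinite programming. For Markov trajectories we identify the rate itself, and our lower bounds also cover nonlinear estimators. Stein thinning (Riabiz et al., 2022) also post-processes a trajectory, but targets integrands in a reproducing kernel Hilbert space.

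The two ends of the profile are classical. For stationary targets and constant $p$, it is equivalent to the mixing time of a lazy reversible chain (Oliveira, 2012; Peres and Sousi, 2015). As $p\to0$, it determines the cover time up to a factor $\ln n$ (Matthews, 1988).

Our algorithm uses the *soft local times* of Popov and Teixeira (2015), which de Bernardini, Gallesco and Popov (2018) also used to compare Markov and independent sequences. That coupling is theirs. Our contribution is the choice of the chain to which it is applied, and the proof that hitting times alone force its soft local time to be large. We know of no earlier characterization that holds for every chain and every $N$.

## 2 Sampling along a Markov chain

Let $X_0,X_1,\dots$ be a Markov chain on a set $V$ of $n\ge2$ states, with transition matrix $P$ and stationary law $\pi$. The target $\mu$ is any distribution on $V$. For nonempty $A\subseteq V$ and $p\in(0,1]$, put
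$$\tau_A=\min\{k\ge0:X_k\in A\},\qquad h(A)=\max_x\mathbb E_x\tau_A,\qquad H(p)=\max_{\mu(A)\ge p}h(A).$$
Note that $H(p)\ge1$ for $p\le1/2$. The Markov property at time $T$ gives
$$\mathbb E_x\tau_A\le T+\mathbb P_x(\tau_A>T)\,h(A).\tag{1}$$
In particular, if $h(A)>2T$, then from some starting state $X_0,\dots,X_T$ misses $A$ with probability greater than $1/2$.

An *$(N,\delta)$-extractor of length $T$* is a randomized rule that reads $X_0,\dots,X_T$ and returns $Y_1,\dots,Y_N\in\{X_0,\dots,X_T\}$. For every starting state, the law of $(Y_1,\dots,Y_N)$ must be within total variation $\delta$ of $\mu^{\otimes N}$. Let $T^*(N,\delta)$ be the least possible length.

For a measure $m$, we write $|m|$ for its total mass and $m(f)=\sum_xm(x)f(x)$. We set $\operatorname{osc}f=\max f-\min f$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Bounds for every chain

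### 3.1 Assumptions

**(A1) *Irreducibility*:** $P$ is irreducible. It may be periodic or nonreversible, and $X_0$ is arbitrary.

**(A2) *Known sampling process*:** The algorithm knows $P$ and $\mu$. It sees the value or label of a state only when the chain visits that state.

Both assumptions are in force throughout.

### 3.2 Independent samples

**Theorem 1.** *For $N\ge2$ and $\delta\in(0,1/4]$,*
$$\tfrac12H\!\left(\tfrac2N\right)\ \le\ T^*(N,\delta)\ \le\ C\,H\!\left(\tfrac{\delta}{4N}\right)\ln\frac n\delta .$$

*Proof.* See Section 5.2.

**Remark 1.** The logarithm cannot be removed. For independent uniform draws from $V$ we have $H\le n$. But a sample of size $N=n^2$ contains every state with high probability, so $T^*=\Omega(n\ln n)$.

**Remark 2.** For $\mu=\pi$ and $p<1/2$, Griffiths et al. (2014) show that $H(p)\le H(1/2)/p$. Since $H(1/2)=O(t_{\rm mix})$, for fixed $\delta$ Theorem 1 never loses more than a logarithm to thinning.

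If labels are drawn afresh at each visit, the samples should come from distinct times.

**Corollary 1.** *Let $\mu=\pi$, $N\ge 2$ and $\delta\in(0,1/4]$. There is an $(N,\delta)$-extractor that selects $N$ distinct times and has length at most*
$$C\left(\tfrac N\delta+H\!\left(\tfrac{\delta}{16N}\right)\right)\ln\frac{nN}{\delta}.$$

*Proof.* See Section 5.2.

The extractor never looks at the labels. Hence any guarantee for $N$ independent labeled examples carries over, with an additional failure probability $\delta$.

### 3.3 Mean estimation

An estimator sees $(X_k,F(X_k))_{k\le T}$ for an unknown function $F:V\to\mathbb R$. Define
$$R_2(T)=\inf_{\hat\theta}\ \sup_{x,\ \mu(F^2)\le1}\mathbb E_x\big(\hat\theta-\mu(F)\big)^2 .$$
Define $R_\infty(T)$ in the same way with the constraint $|F|\le1$.

**Theorem 2.** *Let $p\in(0,1/32]$. If $T<H(p)/2$, then $R_2(T)\ge p/2$. If $T\ge CH(p)\ln(n/p)$, then $R_2(T)\le16p$, and an estimator linear in $F$ achieves this.*

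*Proof.* See Section 5.3.

### 3.4 Bounded functions and agnostic learning

For bounded losses, the number of hard-to-hit sets matters as well as their size. Fix $t\ge1$. For $i=1,2,\dots$, let $A_i$ be a set of largest $\mu$-mass among the sets $A\subseteq V\setminus(A_1\cup\dots\cup A_{i-1})$ with $h(A)>t$. Break ties arbitrarily, and stop when no such set has positive mass. Put $a_i(t)=\mu(A_i)$, padded with zeros, so that $a_1(t)\ge a_2(t)\ge\cdots$. Define
$$\varepsilon_d(t)=\sum_{i\le d}a_i(t)+\Big(d\sum_{i>d}a_i(t)^2\Big)^{1/2}.$$

A proper learner for a class $\mathcal C\subseteq\{\pm1\}^V$ sees $(X_k,\ell(X_k))_{k\le T}$ for an arbitrary unknown labeling $\ell\in\{\pm1\}^V$, and returns $\hat c\in\mathcal C$. The minimax excess risk is
$$\mathcal E_d(T)=\sup_{\mathrm{VC}(\mathcal C)\le d}\ \inf_{\hat c}\ \sup_{x,\ell}\ \Big[\mathbb E_x\,\mu\{\hat c\ne\ell\}-\min_{c\in\mathcal C}\mu\{c\ne\ell\}\Big].$$

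**Theorem 3.** *Let $d,t,T\ge1$ be integers and let $\delta\in(0,1/4]$.*

***(i) Lower bounds:***
$$R_\infty(T)\ge\tfrac1{512}\sum_ia_i(48T)^2,\qquad \mathcal E_d(T)\ge\tfrac1{128}\,\varepsilon_d(48T).$$

***(ii) Upper bounds:*** *If $T\ge Ct\ln^3(n/\delta)$, then*
$$R_\infty(T)\le C\Big(\sum_ia_i(t)^2+\delta\Big),\qquad \mathcal E_d(T)\le C\varepsilon_d(t)+\delta .$$
*A weighted average and weighted empirical risk minimization achieve these bounds.*

*Proof.* See Section 5.4.

## 4 The extraction algorithm

For $y\in V$, define the potential
$$g_y(x)=h(\{y\})-\mathbb E_x\tau_{\{y\}}.$$
Its minimum is $0$. The algorithm has parameters $p\in(0,1/32]$ and $t\ge H(p)$, and uses
$$\lambda=\frac1{16\,p\,t\ln(4n)}.$$

**Trim.** Start with $S=\emptyset$. While there are $y\in V$ and $u>t$ with
$$u\cdot\mu(\{g_y\ge u\}\setminus S)>4pt,\tag{2}$$
add $\{g_y\ge u\}$ to $S$. Afterwards, add all states of mass less than $p/n$. Let $\nu$ be the unnormalized restriction of $\mu$ to $V\setminus S$.

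**Mark.** Put $w(x)=\lambda\nu(x)/\pi(x)$. At time $k$, independently place $M_k$ marks on $X_k$, where $M_k$ is geometric on $\{0,1,\dots\}$ with mean $w(X_k)$. Equivalently, a walker at $x$ makes a mark and stays with probability $w(x)/(1+w(x))$, and otherwise takes the next step of the chain.

Let $Z_0=X_0$, and let $Z_j$ be the site of the $j$th mark. Then $(Z_j)$ is a Markov chain. Its kernel $Q(x,y)$ is the probability that a walker started at $x$ first marks $y$. For $y\notin S$, put $q(x,y)=Q(x,y)/\nu(y)$.

**Sort.** Draw independent standard exponential variables $\xi_1,\xi_2,\dots$. Define the soft local time and the *height* of mark $j$ by
$$G_j(y)=\sum_{i=1}^j\xi_i\,q(Z_{i-1},y),\qquad U_j=G_j(Z_j).$$
Return the sites of the $N$ lowest marks made by time $T$, in order of height. If there are too few marks, pad the output with $X_0$.

**Proposition 1.** *For every starting state and every $\delta\in(0,1/4]$:*

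*(i) $\mu(S)<2p$.*

*(ii) $\Pi=\{(Z_j,U_j):j\ge1\}$ is a Poisson process on $V\times(0,\infty)$ with intensity $\nu\otimes\mathrm{Leb}$.*

*(iii) If $T\ge Ct\,[\ln(n/\delta)+p\ln n\,\ln(1/\delta)]$, then with probability at least $1-\delta$ every mark of height at most $1/p$ is made by time $T$.*

*Proof.* See Section 5.1.

**Remark 3.** One need not compute $H(p)$: given $T$, take the largest $t$ allowed by (iii). The quantities $\pi$, $g_y$ and $Q$ solve linear systems. Trimming takes at most $n$ rounds, each over at most $n^2$ level sets. For $y\notin S$, Lemma 2 below gives $1/\pi(y)-1\le g_y(y)\le4nt$, so $w\le n/p$. The expected number of arithmetic operations is therefore polynomial in $n$, $T$ and $1/p$.

## 5 Proofs

### 5.1 The algorithm: Proof of Proposition 1

**Step 1: From hitting times to potentials.** Call a function $\varphi$ *$\beta$-slow* if $P\varphi\le\varphi+\beta$, where $\beta\ge0$. For a nonnegative measure $m$, put $g_m=\sum_ym(y)g_y$. First-step analysis and Kac's formula give
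$$(I-P)g_y=\frac{\mathbf 1_y}{\pi(y)}-1,\qquad (I-P)g_m=\frac m\pi-|m|.\tag{3}$$
Hence $g_m$ is $|m|$-slow.

**Lemma 1.** *Let $p\le1/2$ and $t\ge H(p)$.*

*(a) If $\varphi$ is $\beta$-slow, then $\mu\{\varphi>\min\varphi+\beta t\}<p$.*

*(b) If in addition $\varphi'$ is $\beta'$-slow, then $\min(\varphi+\varphi')\le\min\varphi+\min\varphi'+(\beta+\beta')t$.*

*(c) Let $B_m=\{g_m>\min g_m+|m|t\}$. Then $\mu(B_m)<p$. If $0\le\hat m\le m$ is nonzero and vanishes on $B_m$, then $\operatorname{osc}g_{\hat m}\le2|m|t$.*

*Proof.* (a) Suppose that the set, call it $A$, has mass at least $p$. Start the chain at a minimizer of $\varphi$. Optional stopping gives the contradiction
$$\min\varphi+\beta t<\mathbb E\varphi(X_{\tau_A})\le\min\varphi+\beta\,\mathbb E\tau_A\le\min\varphi+\beta t .$$

(b) The exceptional sets in (a) for $\varphi$ and $\varphi'$ have total mass less than $1$. Evaluate $\varphi+\varphi'$ at a state outside both.

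(c) The first claim is (a). Let $x$ maximize $g_{\hat m}$. Then $(I-P)g_{\hat m}(x)\ge0$, so (3) forces $\hat m(x)>0$, and hence $x\notin B_m$. Applying (b) to $g_m=g_{\hat m}+g_{m-\hat m}$, we get
$$g_{\hat m}(x)\le\min g_m+|m|t-\min g_{m-\hat m}\le\min g_{\hat m}+2|m|t.\qquad\square$$

**Step 2: Trimming removes little mass.** The next lemma includes part (i).

**Lemma 2.** *We have $\mu(S)<2p$. For every $y$, we have $g_y\le4nt$ outside $S$, and*
$$\nu\big((g_y-t)_+\big)\le4pt\ln(4n).$$

*Proof.* By Lemma 1(a), each round of the loop adds mass less than $p$. Suppose that the accumulated mass first reaches $p$ in round $k$. It is then less than $2p$. Let $(y_i,u_i)_{i\le k}$ be the pairs used. By (2),
$$\beta:=\sum_{i\le k}\frac1{u_i}<\frac{2p}{4pt}=\frac1{2t}.$$
Put $\varphi_i=g_{y_i}/u_i$ and $\varphi=\sum_{i\le k}\varphi_i$, which is $\beta$-slow. Since $\min\varphi_i=0$, Lemma 1(b) gives $\min(\varphi-\varphi_i)\ge\min\varphi-\beta t$. On the set added in round $i$ we have $\varphi_i\ge1$, and so
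$$\varphi\ge1+\min\varphi-\beta t>\min\varphi+\beta t .$$
By Lemma 1(a), the union of these $k$ sets has mass less than $p$, a contradiction. Thus the loop removes mass less than $p$. The light states add at most $p$.

When the loop ends, $\nu\{g_y\ge u\}\le4pt/u$ for all $u>t$. States outside $S$ have mass at least $p/n$, so none of them has $g_y>4nt$. Integrating the tail bound over $u\in(t,4nt]$ finishes the proof. $\square$

**Step 3: Each transition density has a regular part.** Put $K=2+2\lambda t$. Then
$$Kp=2p+\frac1{8\ln(4n)}\le\frac18 .$$

**Lemma 3.** *For each $y\notin S$ there is a function $\hat f$ with*
$$0\le\hat f\le\min\{q(\cdot,y),K\},\qquad \tfrac12\le\nu(\hat f)\le1,\qquad \operatorname{osc}g_{\hat f\nu}\le2t .$$

*Proof.* Let $f=q(\cdot,y)$. First-step analysis gives $(1+w)Q(\cdot,y)=w\mathbf 1_y+PQ(\cdot,y)$, that is,
$$(I-P)f=\lambda\frac{\mathbf 1_y}{\pi(y)}-\lambda\frac{f\nu}{\pi}.$$
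Integrating against $\pi$ shows that $m=f\nu$ is a probability measure. By (3), the function $f-\lambda g_y+\lambda g_m$ is harmonic, and hence constant.

The sets $S$, $B_m$ and $\{f>2\}\setminus S$ have total $\mu$-mass less than $3p+1/2<1$. Pick $x_0$ outside all three. For every $x$,
$$f(x)=f(x_0)+\lambda\big(g_y(x)-g_y(x_0)\big)+\lambda\big(g_m(x_0)-g_m(x)\big)\le2+\lambda g_y(x)+\lambda t .$$
So $f-K\le\lambda(g_y-t)$. Lemma 2 and the choice of $\lambda$ now give $\nu((f-K)_+)\le1/4$.

Take $\hat f=\min\{f,K\}\mathbf 1_{V\setminus B_m}$. Then $\nu(\hat f)\ge3/4-Kp\ge1/2$, and Lemma 1(c) bounds the oscillation. $\square$

**Step 4: The soft local time grows.**

**Lemma 4.** *Let $\eta\in(0,1)$, and let $J$ be the number of marks made at times $0,\dots,T_0$, where*
$$T_0=\Big\lceil16t\Big[8\ln(4n)+\big(1+16p\ln(4n)\big)\ln\tfrac3\eta\Big]\Big\rceil .$$
*Then $\mathbb P_x(G_J(y)<1/p)\le\eta$ for all $x\in V$ and $y\notin S$.*

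*Proof.* Take $\hat f$ from Lemma 3. Integrating out the exponential variables gives
$$\mathbb E_xe^{-G_J(y)/K}=\mathbb E_x\prod_{i=0}^{J-1}\frac1{1+q(Z_i,y)/K}\le2\,\mathbb E_x\prod_{i=1}^{J}\frac1{1+\hat f(Z_i)/K},$$
because the inserted factor $i=J$ is at least $1/2$.

A geometric variable $M$ of mean $w$ satisfies $\mathbb Es^M=1/(1+w(1-s))$. For $s=1/(1+\hat f/K)$ we have $1-s\ge\hat f/(2K)$. Integrating out the marks therefore gives
$$\mathbb E_xe^{-G_J(y)/K}\le2\,\mathbb E_x\prod_{k=0}^{T_0}\frac1{1+v(X_k)},\qquad v=\frac{w\hat f}{2K}.\tag{4}$$

Let $\rho=\pi(v)=\lambda\nu(\hat f)/(2K)$. Since $K\ge2\lambda t$ and $t\ge1$, we have $\lambda/(4K)\le\rho\le1/4$. The function $\psi=\frac\lambda{2K}g_{\hat f\nu}$ satisfies $(I-P)\psi=v-\rho$ and $\operatorname{osc}\psi\le1/2$. Hence $\chi=\frac32+\max\psi-\psi$ takes values in $[3/2,2]$, and
$$P\chi=\chi+v-\rho\le(1+v)(1-\rho/2)\chi .$$
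The inequality uses $\chi\le2$ and $(1-\rho/2)\chi\ge1$.

Iterating this bound shows that the expectation on the right of (4) is at most $\frac43e^{-\rho T_0/2}$. By Markov's inequality,
$$\mathbb P_x\big(G_J(y)<1/p\big)\le3\exp\Big(\frac{1/p-\lambda T_0/8}{K}\Big).$$
This is at most $\eta$ when $T_0\ge\frac8{\lambda p}+\frac{8K}\lambda\ln\frac3\eta$, which is how $T_0$ was chosen. $\square$

**Step 5: The Poisson property.** This step is the argument of Popov and Teixeira (2015), included for completeness.

Place an independent Poisson process of rate $\nu(y)$ on a half-line above each $y\notin S$. Start with $G_0=0$. Given $G_{j-1}$ and $Z_{j-1}$, raise the graph of $G_{j-1}$ at speed $q(Z_{j-1},\cdot)$ until it touches a new point. The competing exponential clocks have rates $Q(Z_{j-1},y)$, which sum to $1$. So the elapsed time $\xi_j$ is standard exponential, and the touched site $Z_j$ is independent of it, with law $Q(Z_{j-1},\cdot)$. By memorylessness, the points above the new graph are again Poisson.

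This construction gives $(Z_j,\xi_j)_j$ the same law as in the algorithm, and the touched points are $(Z_j,U_j)$. Every $y\notin S$ is marked infinitely often and $q(y,y)>0$, so $G_j(y)\to\infty$ almost surely. Hence every point is eventually touched, which proves (ii).

**Step 6: No low mark is late.** Take $\eta=\delta/(2\min\{n,1/p\})$ in Lemma 4. Let $\sigma=J+1$ be the index of the first mark made after time $T_0$.

If there are no marks, then $G_J=0$. So Lemma 4, applied from time $T_0+1$, shows that mark $\sigma$ is made by time $2T_0+1$ with probability at least $1-\eta$.

Mark $\sigma$ occurs at a stopping time of the walker. By the strong Markov property and (ii), given the history up to that mark, the points $(Z_j,U_j-G_\sigma(Z_j))$ with $j>\sigma$ form a Poisson process of intensity $\nu\otimes\mathrm{Leb}$. Since $G_\sigma\ge G_J$,
$$\mathbb P\big(\exists j>\sigma:U_j\le1/p\big)\le\sum_{y\notin S}\min\Big\{1,\frac{\nu(y)}p\Big\}\,\mathbb P\big(G_J(y)<1/p\big)\le\min\{n,1/p\}\,\eta .$$
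The two failure probabilities sum to at most $\delta$.

Finally, $\ln(3/\eta)\le\ln(6n/\delta)$ and $p\ln(3/\eta)\le1+p\ln(1/\delta)$. So $2T_0+1$ is at most the threshold in (iii). $\blacksquare$

### 5.2 Independent samples: Proofs of Theorem 1 and Corollary 1

**Lower bound.** Suppose that $T<H(2/N)/2$. By (1), from some starting state the trajectory meets some set $A$ with $\mu(A)\ge2/N$ with probability less than $1/2$. The same then holds for the output. An independent sample meets $A$ with probability at least $1-e^{-2}$, so the total variation distance exceeds $1/4$.

**Upper bound.** Use Proposition 1 with $p=\delta/(4N)$, $t=H(p)$ and failure probability $\delta/5$. Since $\delta/5\ge p$, we have $p\ln(5/\delta)\le1$, so the required length is at most $Ct\ln(n/\delta)$.

Sorted by height, the sites of $\Pi$ are independent with law $\nu/|\nu|$. The first $N$ of them are therefore within total variation $N\mu(S)\le\delta/2$ of $\mu^{\otimes N}$. The $N$th height has mean $N/|\nu|$, so it exceeds $1/p$ with probability at most $Np/|\nu|\le4\delta/15$. Outside this event and the failure event of (iii), the algorithm returns exactly these $N$ sites. The errors total $\delta/2+4\delta/15+\delta/5<\delta$. $\blacksquare$

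**Distinct times.** Attach to each time an independent uniform tag from a set of size $L=\lceil N^2/\delta\rceil$. The tagged chain is irreducible on $nL$ states. We claim that its profile $H'$, with respect to its stationary law, satisfies
$$H'(p)\le2/p+4H(p/2).\tag{5}$$

Let $A'$ be a tagged set of mass at least $p$, and let $\alpha(x)$ be the fraction of tags at $x$ that belong to $A'$. Put $m=\alpha\pi$, so that $|m|\ge p$. Apply Lemma 1(c) with parameters $p/2$ and $t=H(p/2)$, and let $\hat m$ be the restriction of $m$ to $V\setminus B_m$. Then $|\hat m|\ge|m|/2$ and $\operatorname{osc}g_{\hat m}\le2|m|t$.

Let $\tau\ge1$ be the first positive time in $A'$. Conditioning on $X_k$ and on the past before its tag is drawn shows that $\mathbb E\sum_{k=1}^\tau\alpha(X_k)=1$. By (3) and telescoping,
$$1\ge\mathbb E\sum_{k=1}^\tau\frac{\hat m}\pi(X_k)=|\hat m|\,\mathbb E\tau+\mathbb E\big[g_{\hat m}(X_1)-g_{\hat m}(X_{\tau+1})\big]\ge\frac{|m|}2\mathbb E\tau-2|m|t .$$
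This proves (5).

Now apply Theorem 1 to the tagged chain with error $\delta/2$. An independent sample has distinct tags with probability at least $1-\delta/2$, and distinct tags come from distinct times. If the output repeats a tag, return the first $N$ times instead. $\blacksquare$

### 5.3 Mean estimation: Proof of Theorem 2

**Lower bound.** By (1), some set $A$ with $\mu(A)\ge p$ is missed with probability at least $1/2$ from some starting state. On that event, the functions $F=\pm\mathbf 1_A/\sqrt{\mu(A)}$ produce the same data. Their means are $\pm\sqrt{\mu(A)}$, so one of them has risk at least $\mu(A)/2$.

**Upper bound.** Apply Proposition 1 with $t=H(p)$ and $\delta=p$. Let
$$\theta=p\sum_{j:\,U_j\le1/p}F(Z_j),$$
and let the estimator $\hat\theta$ be the same sum restricted to the marks made by time $T$.

By (ii), $\theta$ has mean $\nu(F)$ and variance $p\,\nu(F^2)\le p$. Its squared bias is at most $\mu(S)\mu(F^2)\le2p$. Let $\Theta$ be defined as $\theta$ with $|F|$ in place of $F$, and let $E$ be the failure event of (iii). Then
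$$|\hat\theta-\theta|\le\mathbf 1_E\Theta\le\mathbf 1_E\,\mathbb E\Theta+|\Theta-\mathbb E\Theta| .$$
Since $\mathbb E\Theta\le1$, the right side has $L^2$ norm at most $2\sqrt p$. The root mean squared error is therefore at most $(\sqrt3+2)\sqrt p\le4\sqrt p$. $\blacksquare$

### 5.4 Agnostic learning: Proof of Theorem 3

#### 5.4.1 Upper bounds

**Step 1: Splitting by scale.** Write $a_i=a_i(t)$ and $b=a_{d+1}$. For $0\le r\le\lceil\log_2n\rceil$, put $\alpha_r=2^{-r}b$. Let $V_r$ be the union of the sets $A_i$ with $i>d$ and $\alpha_r/2<a_i\le\alpha_r$. We ignore empty levels.

A subset of $V_r$ with $h>t$ was a candidate when the first set of $V_r$ was chosen, so its mass is at most $\alpha_r$. Put $p_r=2\alpha_r/\mu(V_r)$. Then every set of $\mu(\cdot\mid V_r)$-mass at least $p_r$ has $h\le t$.

If $p_r\le1/32$, Proposition 1 applies to the target $\mu(\cdot\mid V_r)$. The sites of height at most $1/p_r$ form a Poisson process $\Pi_r$ of intensity $\mu/(2\alpha_r)$ on $V_r\setminus S_r$, where $\mu(V_r\cap S_r)\le4\alpha_r$. We discard $V_r\cap S_r$. If $p_r>1/32$, we discard all of $V_r$, whose mass is less than $64\alpha_r$.

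We also discard $A_1,\dots,A_d$ and the sets $A_i$ below the last level. There are at most $n$ of the latter, each of mass at most $b/n$. The total discarded mass is at most
$$\sum_{i\le d}a_i+129b\le130\,\varepsilon_d(t).$$

Let $V_*$ be the set of states of positive mass that lie in no $A_i$. Each has $h(\{x\})\le t$, so it is missed for $2tk$ steps with probability at most $2^{-k}$.

**Step 2: The weighted sample.** Use a separate time window for each retained level, and one more to visit $V_*$. Define
$$\tilde\mu=\mu|_{V_*}+\sum_r2\alpha_r\Pi_r ,$$
and let $\hat\mu\le\tilde\mu$ be the part actually observed in the windows.

For the analysis, define each $\Pi_r$ by extending its window with a separate continuation of the chain. The law of $\Pi_r$ does not depend on the state at which its window starts, so the processes $\Pi_r$ are independent. There are $O(\ln n)$ windows. By Proposition 1(iii) and a union bound, windows of length $Ct\ln^2(n/\delta)$ give $\mathbb P(\hat\mu\ne\tilde\mu)\le\delta$.

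The mean of $\tilde\mu$ is the restriction of $\mu$ to the retained states. The expected sum of the squared weights of its Poisson points is at most
$$\sum_r2\alpha_r\,\mu(V_r)\le4\sum_{i>d}a_i^2 .\tag{6}$$

**Step 3: Bounded means.** Take $d=1$. For $|F|\le1$, the variance of $\tilde\mu(F)$ is bounded by (6), and its bias is at most $130\,\varepsilon_1(t)$. As in Section 5.3, the $L^2$ norm of $\hat\mu(F)-\tilde\mu(F)$ is at most $\sqrt\delta+2\varepsilon_1(t)$. Since $\varepsilon_1(t)^2\le2\sum_ia_i^2$, the bound on $R_\infty$ follows.

**Step 4: Learning.** Let $\hat c$ minimize $\hat\mu\{c\ne\ell\}$ over $\mathcal C$. The family $\mathcal D$ of error sets $\{c\ne\ell\}$ has VC dimension at most $d$. On the event $\hat\mu=\tilde\mu$, the excess risk is at most $2\sup_{D\in\mathcal D}|\tilde\mu(D)-\mu(D)|$.

We use a standard consequence of Dudley's entropy integral and Haussler's packing bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). For fixed points $z_j$, weights $\omega_j$ and independent uniform signs $s_j$,
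$$\mathbb E\sup_{D\in\mathcal D}\Big|\sum_js_j\omega_j\mathbf 1_D(z_j)\Big|\le C\Big(d\sum_j\omega_j^2\Big)^{1/2}.$$
The difference between $\tilde\mu$ and an independent copy is a weighted Poisson process of doubled intensity with independent uniform signs. Symmetrization, Jensen's inequality and (6) therefore give
$$\mathbb E\sup_{D\in\mathcal D}|\tilde\mu(D)-\mathbb E\tilde\mu(D)|\le C\Big(d\sum_{i>d}a_i^2\Big)^{1/2}.$$
Adding the discarded mass and the failure probability proves (ii).

#### 5.4.2 Lower bounds

Now let $A_i$, $a_i$ and $\varepsilon_d$ refer to $t=48T$. We have $\sum_ia_i^2\le1$. Also $\varepsilon_d\le2$, because $a_i\le1/d$ for $i>d$.

**Case 1: $H(1/16)>2T$.** From some starting state, a set $A$ of mass at least $1/16$ is missed with probability at least $1/2$. The functions $\pm\mathbf 1_A$ give $R_\infty(T)\ge1/512$. A class of two classifiers that differ exactly on $A$, with $\ell$ equal to one of them at random, gives $\mathcal E_d(T)\ge1/64$. Both claims follow.

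**Case 2: $H(1/16)\le2T$.** The function $x\mapsto h(A_i)-\mathbb E_x\tau_{A_i}$ is $1$-slow and has minimum $0$. By Lemma 1(a), it is at most $2T$ outside a set of mass less than $1/16$. For such $x$, (1) gives
$$\mathbb P_x(\tau_{A_i}\le T)\le\frac{3T}{h(A_i)}\le\frac1{16}.$$
Draw $X_0$ from $\mu$. Then each $A_i$ is visited with probability at most $1/8$.

Let $s_i$ be independent uniform signs and take $F=\sum_is_i\mathbf 1_{A_i}$. Given the data, the signs of the unvisited sets remain independent and uniform. Hence $R_\infty(T)\ge\frac78\sum_ia_i^2$.

For learning, let $I_k=\{k,k+d,k+2d,\dots\}$ for $1\le k\le d$. Let $\mathcal C$ consist of the classifiers that take a constant value $c_k$ on each $\bigcup_{i\in I_k}A_i$ and equal $+1$ elsewhere. This class has VC dimension at most $d$. Label $A_i$ by $s_i$, and all other states by $+1$.

Put $W_k=\sum_{i\in I_k}a_is_i$ and $b_k^2=\sum_{i\in I_k}a_i^2$. The excess risk equals $\frac12\sum_k(|W_k|-\hat c_kW_k)$. Khintchine's inequality gives $\mathbb E|W_k|\ge b_k/\sqrt3$. If $O_k$ is the part of $W_k$ that comes from visited sets, then
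$$\mathbb E\,\hat c_kW_k=\mathbb E\,\hat c_kO_k\le(\mathbb EO_k^2)^{1/2}\le b_k/\sqrt8 .$$
So the expected excess risk is at least $\frac1{10}\sum_kb_k$.

Because the $a_i$ are nonincreasing, $b_k\ge a_k$ and $b_k^2\ge\frac1d\sum_{i>d}a_i^2$. Thus $\sum_kb_k\ge\varepsilon_d/2$, which proves (i). $\blacksquare$

## 6 Examples

**Example 1.** Consider the lazy simple random walk on the torus $\mathbb Z_m^D$, with $D\ge3$ fixed, $n=m^D$ and $\mu$ uniform. The standard heat kernel estimates are $P^k(x,y)=O(k^{-D/2}+1/n)$, and $P^k(x,y)\ge1/(2n)$ once $k$ exceeds a suitable multiple of $m^2$.

In a window of order $m^2$ steps, the walk therefore makes $\Omega(m^2|A|/n)$ visits to $A$ in expectation, and $O(|A|^{2/D})$ expected visits given that it makes one. Hence $h(A)=O(n|A|^{2/D-1})$. Cubes attain this order, since a cube of side $s$ has capacity of order $s^{D-2}$. So
$$H(p)\asymp n^{2/D}p^{-(1-2/D)},\qquad 1/n\le p\le1/2 .$$

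By Theorem 1, $N\le n$ samples cost $\tilde\Theta(n^{2/D}N^{1-2/D})$ steps. For $D=3$ and $N=n^{1/3}$ this is $\tilde\Theta(n^{7/9})$, whereas thinning and covering both take $\tilde\Theta(n)$ steps. For $D=3$ and $T=n^\gamma$ with $2/3<\gamma<1$, Theorem 2 gives $R_2(T)=\tilde\Theta(n^2/T^3)$. The ordinary time average has worst-case squared error at least of order $n^{2/3}/T$.

**Example 2.** Suppose that the symmetries of $P$ act transitively on $V$, and that $\mu$ is uniform. As long as the greedy procedure has removed at most half of the mass, some symmetric image of $A_1$ keeps at least half of its own mass. Passing to a subset can only increase $h$, so $a_i\ge a_1/2$ throughout this phase. It follows that
$$\varepsilon_d(t)\asymp\min\big\{1,\sqrt{d\,a_1(t)}\big\}.$$
Since $a_1(t)<p$ exactly when $H(p)\le t$, proper agnostic learning to a small excess risk $\epsilon$ takes $H(\Theta(\epsilon^2/d))$ steps, up to logarithms. On the three-dimensional torus with $d/\epsilon^2\le n$, this is $n^{2/3}(d/\epsilon^2)^{1/3}$, compared with $n^{2/3}d/\epsilon^2$ from blocking.

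## 7 Conclusions

For every finite irreducible chain, the hitting times of sets of mass about $1/N$ determine the cost of $N$ independent samples, up to a logarithm that is sometimes necessary. Hitting times of sets also determine the minimax rates of mean estimation and proper agnostic learning.

The results have three limits. The algorithms use the transition matrix, and we have not determined what is possible when it is unknown. The learning lower bound covers proper learners only. The logarithmic factors in Theorems 2 and 3 have not been optimized.
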